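# A sharp threshold for learning the wave speed from finitely many sensors. Application to the posterior of stationary Gaussian wave models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the wave speed $c$ can be learned from sensors $x_1,\dots,x_q$ that record during a fixed time $T$ with unlimited sampling frequency, when the initial condition is a Matérn Gaussian process of unknown variance and length scale. In dimension three and higher it cannot, whatever the array. In dimension two the answer is governed by

$$\Gamma(c)=\frac1{4\pi^2}\sum_{i<j}\Big(\frac{2cT}{|x_i-x_j|}-1\Big)_+ .$$

A single estimator returns the exact speed whenever $\Gamma(c)\ge1$, while every estimator fails at almost every speed with $\Gamma(c)<1$. For two sensors, the wave must travel $2\pi^2+\frac12$ times their distance. Below the threshold, $\Gamma$ is the critical Hausdorff dimension of the sets of speeds that can be recovered, and the posterior law of the speed has local dimension exactly $1-\Gamma(c)$.

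*Keywords:* wave equation, Gaussian processes, physical parameter estimation, fixed-domain asymptotics, multiplicative chaos.

## 1 Introduction

When a Gaussian process (GP) prior is built from a partial differential equation, the physical constants of the equation become hyperparameters of the covariance. They can then be fitted through the marginal likelihood, along with the variance and the length scale. This raises the question of whether the data determine them.

Henderson, Noble and Roustant [11] develop this approach for the wave equation. They compute the covariance of the solution for a stationary initial condition (their Proposition 3.2). For localized sources, they estimate the speed from a finite array and study the likelihood as the sampling frequency tends to infinity. They also propose the two dimensional equation for further study.

In this article, we take the infinite sampling limit for their stationary model. A stationary wave has no first arrival to be timed. Moreover, at a single sensor, a change of speed is exactly compensated by a change of length scale. The speed must therefore be read from the correlations between sensors.

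At frequency $\omega$, these correlations have size $\omega^{-(d-1)/2}$. For $d\ge3$ they are square integrable, and the speed cannot be learned (Proposition 3.2). For $d=2$ the integral diverges logarithmically: the frequencies below $e^n$ supply about $n\Gamma(c)$ nats of information, while locating $c$ to within $e^{-n}$ requires $n$ nats. Our main results, Theorems 3.6 and 3.8 and Corollary 3.7, show that this balance is exact.

**Related literature.** Equivalence of Gaussian measures is the classical obstruction to estimating covariance parameters on a fixed domain [12, 19]. For a Matérn field observed on an open set, the variance and the length scale cannot be separated when $d\le3$ [22] and can be when $d>4$ [2]; see [17] for $d=4$. Spectral criteria for multivariate fields are given in [4], and our result for $d\ge3$ is of this classical type. Such criteria compare two laws at a time. They cannot detect our threshold, which lies inside the range where the laws are pairwise orthogonal. The abstract gap between pairwise orthogonality and exact estimation is studied in [16].

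For the stochastically forced wave equation, the speed is estimated from spectral, local and discrete measurements in [14], [23] and [20] respectively. In [20] one sensor suffices, because the forcing has known intensity and the speed can be read from the amplitude.

Estimating speeds from the Bessel coherence of a random field goes back to Aki [1]. See [10] for the mathematics of noise correlations, and [6] for a reconstruction from a single realization as $T\to\infty$. Threshold effects in passive delay estimation at finite bandwidth are studied through error bounds in [21]. We know of no earlier sharp condition for recovering the speed of a stationary random wave from a record of finite duration.

Our proofs borrow from Kahane's multiplicative chaos [13]. The truncated second moment argument is modelled on Berestycki's [5]. The interpretation of subcritical chaos as absolute continuity of a mixture of Gaussian shifts is due to Shamov [18], and [3] contains a related detection threshold on trees. Here the parameter acts on the covariance. The log likelihood is then quadratic in the data and its frequency bands are dependent, so we prove the required estimates directly.

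**Organization of the paper.** Section 2 recalls some facts on Gaussian measures. Section 3 contains the model and the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendix.

**Notations.** We write $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$, and $\dim$ is Hausdorff dimension. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ the Schatten norm. Constants $C,\delta>0$ may change from line to line.

## 2 Background on Gaussian measures and dimension

### 2.1 Equivalence

Let $\Sigma$ be a bounded positive operator on a real Hilbert space with orthonormal basis $(e_m)$. We denote by $\mathcal N(\Sigma)$ the law on $\mathbb R^{\mathbb N}$ of a centered Gaussian sequence with $\mathbb E\,\xi_m\xi_n=\langle\Sigma e_m,e_n\rangle$. If $\Sigma$ has a bounded inverse and $\|\Sigma-\mathrm{Id}\|_2<\infty$, then $\mathcal N(\Sigma)$ is equivalent to $\mathcal N(\mathrm{Id})$, by the Feldman–Hájek theorem ([7], Chapter 6).

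### 2.2 Quadratic forms

For a self-adjoint trace class operator $M$, set

$$Q(M)=\tfrac12\Big(\sum_{m,n}\langle Me_m,e_n\rangle\xi_m\xi_n-\operatorname{tr}M\Big).$$

Along a subsequence depending only on $M$, the square partial sums converge almost surely under every $\mathcal N(\Sigma)$. Thus $Q(M)$ is a statistic.

If $M\le(1-\delta)\mathrm{Id}$ has eigenvalues $\lambda_m$, set $\Phi(M)=-\frac12\sum_m(\log(1-\lambda_m)+\lambda_m)$. Taylor's formula gives

$$\big|\Phi(M)-\tfrac14\|M\|_2^2\big|\le C_\delta\|M\|_3^3. \tag{2.1}$$

Diagonalization gives the following standard identities, whenever $\Phi$ is defined:

$$\log\mathbb E_{\mathcal N(\Sigma)}e^{Q(M)}=\tfrac12\operatorname{tr}\big(M(\Sigma-\mathrm{Id})\big)+\Phi(\Sigma^{1/2}M\Sigma^{1/2}), \tag{2.2}$$

$$\frac{d\,\mathcal N((\mathrm{Id}-M)^{-1})}{d\,\mathcal N(\mathrm{Id})}=e^{Q(M)-\Phi(M)}. \tag{2.3}$$

### 2.3 Frostman's lemma

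A Borel set $E\subset\mathbb R$ with $\dim E>\alpha>0$ carries a probability measure $\mu$ such that

$$\mu([s-r,s+r])\le Cr^\alpha\qquad\text{for all }s\in\mathbb R,\ r>0 \tag{2.4}$$

([15], Theorem 8.8).

## 3 Wave speed estimation under stationary priors

### 3.1 Setting and objectives

Consider $\partial_{tt}W=c^2\Delta W$ in $\mathbb R^d$, $d\ge2$, with initial position $u_0$ and initial velocity $v_0$. Fix $T>0$ and $q\ge2$ distinct sensors, with distances $\ell_{ij}=|x_i-x_j|$.

Let $\phi_d(r)$ be the average of $\cos(r\gamma_1)$ over unit vectors $\gamma\in\mathbb R^d$. Thus $\phi_2$ is the Bessel function $J_0$, $\phi_3(r)=\sin(r)/r$, and $|\phi_d(r)|\le C(1+r)^{-(d-1)/2}$. The Matérn kernel is

$$k_S(x)=b_{d,\nu}\,\sigma^2\rho^{-2\nu}\int_0^\infty\phi_d(k|x|)\,\frac{k^{d-1}\,dk}{(\rho^{-2}+k^2)^{\nu+d/2}},$$

where $b_{d,\nu}$ is a normalizing constant. The smoothness $\nu>0$ is known, while $(c,\sigma^2,\rho)$ is not.

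We treat two cases at once.

- If $u_0=0$ and $v_0\sim GP(0,k_S)$, as in Proposition 3.2 of [11], set $Y_i(t)=\partial_tW(x_i,t)$.
- If $v_0=0$ and $u_0\sim GP(0,k_S)$, set $Y_i(t)=W(x_i,t)$.

In both cases, observing the sensors on $[0,T]$ is the same as observing $Y=(Y_i)$, and $Y$ arises from the Matérn field through the Fourier multiplier $\cos(ct|\xi|)$. The substitution $\omega=ck$ gives

$$\mathbb E\,Y_i(t)Y_j(t')=\frac{2a}\pi\int_0^\infty\cos(\omega t)\cos(\omega t')\,w_\kappa(\omega)\,\phi_d(s\ell_{ij}\omega)\,d\omega, \tag{3.1}$$

where

$$s=\frac1c,\qquad\kappa=\frac c\rho,\qquad a=\frac\pi2b_{d,\nu}\,\sigma^2\kappa^{2\nu},\qquad w_\kappa(\omega)=\frac{\omega^{d-1}}{(\kappa^2+\omega^2)^{\nu+d/2}}.$$

We use the coordinates $\theta=(c,a,\kappa)\in(0,\infty)^3$ and call $s$ the slowness. By Kolmogorov's criterion, $Y$ has a continuous version. Its law on $C([0,T],\mathbb R^q)$ is denoted by $P_\theta$.

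An *estimator* is a measurable function $\hat c$ of $Y$ with values in $(0,\infty)\cup\{?\}$, where $?$ means that no answer is given. A set $E$ of speeds is *recoverable* if some estimator satisfies $P_\theta(\hat c=c)=1$ for all $c\in E$ and all $a,\kappa$. Our objective is to find which sets are recoverable.

### 3.2 Reduction to a perturbation of white noise

Let $\mathcal H_L=L^2((0,L),\mathbb R^q)$, and let $\hat f(\omega)=\sqrt{2/\pi}\int f(t)\cos(\omega t)\,dt$ be the cosine transform. A bounded symmetric matrix function $b$ defines an operator on $\mathcal H_L$ by

$$\langle\mathrm{Op}_L(b)f,f'\rangle=\int_0^\infty\hat f'(\omega)^Tb(\omega)\hat f(\omega)\,d\omega .$$

Let $r_s(\omega)$ be the matrix with zero diagonal and off-diagonal entries $\phi_d(s\ell_{ij}\omega)$. The matrix $\mathrm{Id}+r_s(\omega)$ is positive semidefinite, and $Y$ has covariance operator $a\,\mathrm{Op}_T(w_\kappa(\mathrm{Id}+r_s))$.

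A *profile* is a measurable function $h\ge0$ with $|h(\omega)-1|\le C/(1+\omega)$. The *white model* with window $L$ and profile $h$ is the family

$$\mathcal N(\Sigma_s),\qquad\Sigma_s=\mathrm{Op}_L\big(h\,(\mathrm{Id}+r_s)\big),\qquad s>0.$$

The next proposition places the sensor data between two white models with almost the same window.

**Proposition 3.1.** *Let $0<\varepsilon<T$. There are profiles $h^\pm$, depending on $\theta$ only through $\kappa$, and orthonormal bases of $\mathcal H_{T\pm\varepsilon}$, independent of $\theta$, such that:*

*(i) Some statistic of $Y$ equals $a$ almost surely under every $P_\theta$.*

*(ii) A measurable map independent of $\theta$ sends $P_\theta$ to the law $\mathcal N(\Sigma_s)$ of the white model $(T-\varepsilon,h^-)$.*

*(iii) A measurable map depending only on $a$ sends the law $\mathcal N(\Sigma_s)$ of the white model $(T+\varepsilon,h^+)$ to $P_\theta$.*

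### 3.3 Dimension three and higher

**Proposition 3.2.** *Let $d\ge3$. Then $P_\theta$ and $P_{\theta'}$ are equivalent if $a=a'$, and orthogonal otherwise. In particular, no set containing two speeds is recoverable, whatever $T$ and the array.*

### 3.4 Dimension two

From now on $d=2$. This case also describes three dimensional waves whose initial data do not depend on the vertical coordinate, with $\ell_{ij}$ the horizontal distances.

**3.4.1 Logarithmic correlations.** Set

$$g_L(s)=\frac1{4\pi^2}\sum_{i<j}\Big(\frac{2L}{s\ell_{ij}}-1\Big)_+,\qquad g=g_T,$$

so that $g(s)=\Gamma(c)$. For $k\in[0,\infty]$, let $R_s^k=\mathrm{Op}_L(r_s\mathbf 1_{\omega\le e^k})$. For finite $k$, the statistic $Q(R_s^k)$ matches the empirical cross-spectra of the whitened signals against the Bessel functions predicted by $s$.

**Proposition 3.3.** *Uniformly over $s,s'$ in a compact subset of $(0,\infty)$, $k\in[0,\infty)$ and $k'\in[0,\infty]$,*

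$$\operatorname{tr}(R_s^kR_{s'}^{k'})=4g_L(s)\,\min\Big(k,\,k',\,\log\frac1{|s-s'|}\Big)+O(1). \tag{3.2}$$

Under white noise, $s\mapsto Q(R_s^k)$ is therefore a logarithmically correlated field. This is the link with multiplicative chaos.

**3.4.2 Lists of candidate speeds.** A *cell of level $n\ge1$* is an interval $[me^{-n},(m+1)e^{-n})$ with $m\in\mathbb Z$. Let $I_n(s)$ be the one containing $s$, and set $k_n=\lceil\sqrt n\rceil$. The first of the next two propositions discards wrong cells. The second limits what any procedure can discard.

**Proposition 3.4.** *Let $S\subset(0,\infty)$ be a compact interval, $\underline g=\min_Sg$ and $\eta>0$. Choose a point $s_I\in I\cap S$ in each cell $I$ meeting $S$. There are tests, depending only on $Y$, that accept or reject these cells and have the following property. For each $\theta$ there are $C,\delta>0$ such that, for every $n$ and every such cell of level $n$:*

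*(a) if $s\in I$, then $P_\theta(I\text{ rejected})\le Ce^{-\delta n}$;*

*(b) if $|s-s_I|\ge e^{-k}$ for an integer $k\in[k_n,n]$, then $P_\theta(I\text{ accepted})\le Ce^{\eta n-\underline g(n-k)}$.*

**Proposition 3.5.** *Let $\mu$ be a probability measure on a compact interval $S\subset(0,\infty)$ satisfying (2.4). Let $\beta\ge0$ satisfy $\beta+\max_Sg<\alpha$, and fix $a,\kappa$. There are $C,\delta>0$ such that, for every $n$ and every measurable list $\mathcal A(Y)$ of at most $3e^{\beta n}$ cells of level $n$,*

$$\int_SP_{(1/s,a,\kappa)}\big(I_n(s)\in\mathcal A(Y)\big)\,\mu(ds)\le Ce^{-\delta n}.$$

**3.4.3 The threshold.** These two bounds match, which gives our main result.

**Theorem 3.6.** *(i) A set $E$ with $\dim E<\inf_E\Gamma$ is recoverable, and so is any countable union of such sets. The estimator can be chosen so that $P_\theta(\hat c\in\{c,?\})=1$ for every $\theta$.*

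*(ii) For every estimator and all $a,\kappa,c_0>0$,*

$$\dim\{c\le c_0:\ P_{(c,a,\kappa)}(\hat c=c)>0\}\le\Gamma(c_0).$$

Let $c_*$ be the unique solution of $\Gamma(c_*)=1$, that is,

$$\sum_{i<j}\Big(\frac{2c_*T}{|x_i-x_j|}-1\Big)_+=4\pi^2 .$$

**Corollary 3.7.** *The half-line $[c_*,\infty)$ is recoverable. For fixed $a,\kappa$, every estimator satisfies $P_\theta(\hat c=c)=0$ for almost every $c<c_*$. Moreover, no sequence of estimators converges to $c$ in probability for all $c$ in a subset of $(0,c_*)$ of positive measure.*

The last statement covers marginal likelihood maximization from sampled data, with or without independent measurement noise of fixed law. The threshold does not depend on $\nu$, $\sigma^2$ or $\rho$.

### 3.5 The posterior law of the speed

Give $\theta$ any prior with a Lebesgue density, and let $\Pi_Y$ be the conditional law of $c$ given $Y$. To compare with discrete data, let $(t_l)$ be a dense sequence in $[0,T]$. Let $\Pi^{(m)}$ be the posterior of $c$ given the values $W(x_i,t_l)$, $i\le q$, $l\le m$, observed with independent centered Gaussian errors of fixed known variance.

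**Theorem 3.8.** *Almost surely under the joint law of the parameter and the data:*

*(i) $\Pi^{(m)}\to\Pi_Y$ weakly as $m\to\infty$;*

*(ii) if $\Gamma(c)\ge1$, then $\Pi_Y=\delta_c$;*

*(iii) if $\Gamma(c)<1$, then*

$$\lim_{r\to0}\frac{\log\Pi_Y([c-r,c+r])}{\log r}=1-\Gamma(c).$$

Given $Y$, the true speed is a sample from $\Pi_Y$. Hence (iii) gives the local dimension at $\Pi_Y$-almost every point of $(0,c_*)$. In particular, on $\{0<\Gamma<1\}$ the posterior has no atoms and is singular with respect to Lebesgue measure.

## 4 Examples

### 4.1 Two sensors

For two sensors at distance $\ell$ in the plane, the results read as follows.

| Distance travelled $cT/\ell$ | Posterior at the true speed |
|---|---|
| at most $\frac12$ | local dimension $1$ |
| between $\frac12$ and $2\pi^2+\frac12\approx20.24$ | local dimension $1-\dfrac{2cT/\ell-1}{4\pi^2}$ |
| at least $2\pi^2+\frac12$ | Dirac mass |

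In the middle range, every countable set of speeds is recoverable, but no interval of positive length is.

### 4.2 An array

The experiments in [11] use $c=0.5$, $T=1.5$ and sensors in a cube of side $0.6$. In a square of the same side, each pair of sensors has $2cT/\ell_{ij}-1>0.76$. Any $11$ sensors then give $\Gamma(c)>55\cdot0.76/(4\pi^2)>1$. In the cube, no finite number of sensors suffices under the stationary prior. This does not conflict with the good estimates reported in [11], which concern compactly supported radial sources.

## 5 Conclusion and perspectives

For stationary Matérn initial data of unknown variance and length scale, a finite array recording for a finite time never determines the wave speed in dimension three or higher. In the plane it does so precisely from the threshold $\Gamma=1$ onwards, and $\Gamma$ also measures the information available below the threshold.

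These are statements about the limit of infinite sampling frequency, and we give no rates in terms of the number of samples. Above the threshold, we have constructed an exact estimator and proved consistency of the posterior, but not of the maximizer of the marginal likelihood. A further question is the passive form of multilateration, in which the unknown is the position of one sensor.

## A Appendix

### A.1 Operator estimates

The map $\mathrm{Op}_L$ preserves order and the identity, and $\|\mathrm{Op}_L(b)\|\le\sup\|b\|$. For $1\le p<\infty$,

$$\|\mathrm{Op}_L(b)\|_p^p\le\frac{2qL}\pi\int_0^\infty\|b(\omega)\|^p\,d\omega. \tag{A.1}$$

Indeed, for any orthonormal system $(e_m)$, Jensen's inequality gives $|\langle\mathrm{Op}_L(b)e_m,e_m\rangle|^p\le\int\|b\|^p|\hat e_m|^2$, and Bessel's inequality gives $\sum_m|\hat e_m(\omega)|^2\le2qL/\pi$. If the integral in (A.1) is finite, the self-adjoint operator $\mathrm{Op}_L(b)$ is therefore compact. Taking its eigenvectors for $(e_m)$ proves (A.1).

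Fix a white model and a compact set of slownesses. For $N\in[0,\infty]$, set

$$B_s^N=\mathrm{Op}_L\big((h(\mathrm{Id}+r_s)-\mathrm{Id})\mathbf 1_{\omega\le e^N}\big),\qquad\Sigma_s^N=\mathrm{Id}+B_s^N,$$

so that $\Sigma_s^\infty=\Sigma_s$. The following bounds are uniform in $s$ and $N$, and hold for every $d\ge2$.

Since $\|r_s(\omega)\|\le C(1+\omega)^{-1/2}$ and $|h-1|\le C(1+\omega)^{-1}$, we have

$$\|R_s^N\|_3+\|B_s^N\|_3+\|B_s^N-R_s^N\|_{3/2}\le C,\qquad\|R_s^N-R_s^k\|\le Ce^{-k/2}\quad(k\le N). \tag{A.2}$$

There is also $K\ge1$ such that

$$K^{-1}\mathrm{Id}\le\Sigma_s^N\le K\,\mathrm{Id}. \tag{A.3}$$

The upper bound is clear. The symbol of $\Sigma_s^N$ is positive semidefinite, and is at least $\frac12\mathrm{Id}$ beyond some fixed $\omega_0$. Thus $\Sigma_s^N\ge\frac12(\mathrm{Id}-U)$, where $U=\mathrm{Op}_L(\mathbf 1_{\omega\le\omega_0}\mathrm{Id})$ is compact and $0\le U\le\mathrm{Id}$. The number $1$ is not an eigenvalue of $U$, because $\hat f$ is entire for $f\in\mathcal H_L$. Hence $\|U\|<1$, which gives the lower bound.

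Finally, let $G$ be self-adjoint and trace class with $\|G\|_3\le C$. Writing $B=B_s^N$ and $\Sigma=\Sigma_s^N$, Hölder's inequality and (A.2) give $\operatorname{tr}(GB)=\operatorname{tr}(GR_s^N)+O(1)$ and

$$\|\Sigma^{1/2}G\Sigma^{1/2}\|_2^2=\|G\|_2^2+2\operatorname{tr}(G^2B)+\operatorname{tr}(GBGB)=\|G\|_2^2+O(1).$$

By (2.1) and (2.2), if $|\lambda|\le1$ and $|\lambda|\,\|G\|\le1/(2K)$, then

$$\log\mathbb E_{\mathcal N(\Sigma_s^N)}e^{\lambda Q(G)}=\frac\lambda2\operatorname{tr}(GR_s^N)+\frac{\lambda^2}4\|G\|_2^2+O(1). \tag{A.4}$$

### A.2 Proofs

**Proof of Proposition 3.1.** Let $\chi$ be an even Schwartz probability density whose Fourier transform is supported in $[-\varepsilon/2,\varepsilon/2]$. Set $\langle\omega\rangle=(1+\omega^2)^{1/2}$, $z=\nu+\frac12$ and $m_\pm=\chi*\langle\cdot\rangle^{\pm z}$. These functions are even, continuous and positive. The mean value theorem and the rapid decay of $\chi$ give

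$$m_\pm(\omega)=\langle\omega\rangle^{\pm z}\big(1+O(\langle\omega\rangle^{-1})\big).$$

Since $w_\kappa$ is bounded and equals $\omega^{-2z}(1+O(\omega^{-2}))$ at infinity, both $h^-=m_+^2w_\kappa$ and $h^+=w_\kappa/m_-^2$ are profiles.

Let $A_\pm f$ be the function with cosine transform $m_\pm\hat f$. On even extensions, $A_\pm$ is convolution with a distribution supported in $[-\varepsilon/2,\varepsilon/2]$. It therefore enlarges supports by less than $\varepsilon$.

*(i) and (ii).* Choose an orthonormal basis $(e_m)$ of $\mathcal H_{T-\varepsilon}$ consisting of smooth compactly supported functions. Then $A_+e_m\in\mathcal H_T$. By (3.1), the sequence $\xi_m=\langle Y,A_+e_m\rangle$ has law $\mathcal N(a\Sigma_s)$, with profile $h^-$.

The operator $\Sigma_s-\mathrm{Id}$ is compact, so $\mathbb E\,\xi_m^2\to a$. The average $n^{-1}\sum_{m\le n}\xi_m^2$ has variance at most $2a^2K^2/n$, and hence converges to $a$ almost surely along powers of two. This proves (i). Dividing $\xi$ by the square root of this limit proves (ii).

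*(iii).* Let $(f_j)$ be an orthonormal basis of $\mathcal H_T$. Apply the Gram–Schmidt procedure to a total sequence of $\mathcal H_{T+\varepsilon}$ that contains all the $A_-f_j$. In the resulting basis $(e_m)$, each $A_-f_j$ has finitely many nonzero coordinates.

If $\xi\sim\mathcal N(\Sigma_s)$ with profile $h^+$, the sequence

$$\Big(\sqrt a\sum_m\langle A_-f_j,e_m\rangle\,\xi_m\Big)_j$$

has the same law as $(\langle Y,f_j\rangle)_j$, because $m_-^2h^+=w_\kappa$. The map $Y\mapsto(\langle Y,f_j\rangle)_j$ is a continuous injection between Polish spaces, so it has a Borel left inverse ([8], Section 8.3). Composing the two maps proves (iii). ∎

**Proof of Proposition 3.2.** Orthogonality for $a\ne a'$ follows from Proposition 3.1(i).

When $d\ge3$, the symbol $h^+(\mathrm{Id}+r_s)-\mathrm{Id}$ is $O((1+\omega)^{-1})$. By (A.1), (A.3) and the Feldman–Hájek theorem, $\mathcal N(\Sigma_s)$ is equivalent to $\mathcal N(\mathrm{Id})$ for all $s$ and $\kappa$. If $a=a'$, Proposition 3.1(iii) shows that $P_\theta$ and $P_{\theta'}$ are images of equivalent measures under the same map. They are therefore equivalent. ∎

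**Proof of Proposition 3.3.** Since $R_s^k$ is trace class and $R_{s'}^{k'}\to R_{s'}^\infty$ in norm, it suffices to treat finite $k'$. Set $D(v)=\sin(Lv)/(\pi v)$. Then

$$\frac2\pi\int_0^L\cos(\omega t)\cos(\omega't)\,dt=D(\omega-\omega')+D(\omega+\omega').$$

The trace therefore equals $2\sum_{i<j}V(s\ell_{ij},s'\ell_{ij})$, where

$$V(\tau,\tau')=\int_0^{e^k}\!\!\int_0^{e^{k'}}J_0(\tau\omega)J_0(\tau'\omega')\big(D(\omega-\omega')+D(\omega+\omega')\big)^2\,d\omega'\,d\omega .$$

We make three simplifications, each of which costs $O(1)$.

First, we drop the terms containing $D(\omega+\omega')$. Use $|D(v)|\le C/(1+|v|)$ and the decay of $J_0$. Treating the regions $\omega'\le\omega$ and $\omega\le\omega'$ alike, these terms are bounded by

$$C\int_0^\infty(1+\omega)^{-3/2}\int_0^\omega\frac{d\omega'}{1+\omega-\omega'}\,d\omega<\infty .$$

Second, we use the expansion [9]

$$J_0(\tau\omega)=\sqrt{\frac2{\pi\tau}}\;\frac{\cos(\tau\omega-\pi/4)}{\sqrt{1+\omega}}+O\big((1+\omega)^{-3/2}\big).$$

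The remainders contribute $O(1)$, since they and $D^2$ are integrable and the other factor is bounded. Define $\psi_k(\omega)=(1+\omega)^{-1/2}$ on $[0,e^k]$, and $\psi_k=0$ elsewhere on $\mathbb R$. With $\omega'=\omega+v$, we are left with

$$\frac2{\pi\sqrt{\tau\tau'}}\iint\psi_k(\omega)\,\psi_{k'}(\omega+v)\cos\Big(\tau\omega-\frac\pi4\Big)\cos\Big(\tau'(\omega+v)-\frac\pi4\Big)D(v)^2\,dv\,d\omega .$$

Third, we replace $\psi_{k'}(\omega+v)$ by $\psi_{k'}(\omega)$. The function $\psi_{k'}$ takes values in $[0,1]$ and has total variation $2$, so

$$\|\psi_{k'}(\cdot+v)-\psi_{k'}\|_{L^{3/2}}\le(2|v|)^{2/3}.$$

Since $\|\psi_k\|_{L^3}\le C$, the error is at most $C\int|v|^{2/3}D(v)^2\,dv<\infty$.

Now $D^2$ is even, and $\int D(v)^2\cos(\tau'v)\,dv=(2L-\tau')_+/(2\pi)$. Integrating in $v$ gives

$$V(\tau,\tau')=\frac{(2L-\tau')_+}{2\pi^2\sqrt{\tau\tau'}}\int_0^{e^{k\wedge k'}}\frac{\cos((\tau-\tau')\omega)+\sin((\tau+\tau')\omega)}{1+\omega}\,d\omega+O(1).$$

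The sine term is bounded, by integration by parts. For the cosine term, split the integral at $1/|\tau-\tau'|$. Replace the cosine by $1$ below this point, and integrate by parts above it. The result is $\min(k,k',-\log|\tau-\tau'|)+O(1)$.

The prefactor is Lipschitz in $\tau'$, and $x\log x$ is bounded near $0$. We may thus replace the prefactor by $(2L/\tau-1)_+/(2\pi^2)$. Summing over the pairs gives (3.2). ∎

**Proof of Proposition 3.4.** Choose $L=T-\varepsilon$ such that $g_L\ge g-\eta/2$ on $S$. By Proposition 3.1(ii), we may work in the white model with window $L$.

For a cell $I$ of level $n$ and an integer $k\in[k_n,n]$, set

$$G_k=R_{s_I}^n-R_{s_I}^k,\qquad u_k=g_L(s_I)(n-k).$$

Accept $I$ if $Q(G_k)\ge2u_k-\eta n/2$ for all these $k$. This rule does not involve $\theta$.

Now fix $\theta$, and apply Section A.1 on the compact set $S\cup\{s\}$. By (A.2) and (3.2),

$$\|G_k\|_3\le C,\qquad\|G_k\|\le Ce^{-k_n/2},\qquad\|G_k\|_2^2=4u_k+O(1).$$

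For large $n$, (A.4) thus applies to all $|\lambda|\le1$. The remaining values of $n$ are absorbed in the constants.

*(a)* If $s\in I$, then (3.2) gives $\operatorname{tr}(G_kR_s^\infty)=4u_k+O(1)$. For $0<\lambda\le1$, Markov's inequality applied to $e^{-\lambda Q(G_k)}$ yields

$$P_\theta\big(Q(G_k)<2u_k-\eta n/2\big)\le Ce^{\lambda^2u_k-\lambda\eta n/2}.$$

Since $u_k\le Cn$, a small fixed $\lambda$ and a union bound over $k$ prove (a).

*(b)* If $|s-s_I|\ge e^{-k}$, then (3.2) gives $\operatorname{tr}(G_kR_s^\infty)=O(1)$. Taking $\lambda=1$ in (A.4),

$$P_\theta(I\text{ accepted})\le Ce^{u_k-2u_k+\eta n/2}\le Ce^{\eta n-\underline g(n-k)}.\qquad∎$$

**Proof of Proposition 3.5.** Choose $L=T+\varepsilon$ and $\gamma$ such that $\max_Sg_L<\gamma<\alpha-\beta$. We work in the white model $(L,h^+)$, and write $\mathbb P_s^N=\mathcal N(\Sigma_s^N)$ and $\mathbb W=\mathcal N(\mathrm{Id})$.

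We claim that, for all large $n$ and any events $F_I$ indexed by the cells of level $n$ meeting $S$,

$$\sum_I\int_I\mathbb P_s^N(F_I)\,\mu(ds)\le Ce^{-\delta n}+C\Big(e^{-(\alpha-\gamma)n}\sum_I\mathbb W(F_I)\Big)^{1/2}, \tag{A.5}$$

uniformly in $N\le\infty$.

The claim implies the proposition. Indeed, let $F_I$ be the preimage of $\{I\in\mathcal A\}$ under the map of Proposition 3.1(iii). Then $\sum_I\mathbb W(F_I)\le3e^{\beta n}$, and we take $N=\infty$. In Steps 1 to 3, $N$ is finite.

*Step 1: likelihood ratios.* Let $M_s=\mathrm{Id}-(\Sigma_s^N)^{-1}$. This operator is trace class, and $M_s\le(1-1/K)\mathrm{Id}$. By (2.3), the density of $\mathbb P_s^N$ with respect to $\mathbb W$ is

$$Z_s=e^{Q(M_s)-\Phi(M_s)}.$$

Since $M_s=B_s^N-(B_s^N)^2(\Sigma_s^N)^{-1}$, the bounds (A.2) and (A.3) give

$$M_s=R_s^N+\Delta_s,\qquad\|\Delta_s\|_{3/2}\le C.$$

All the operators below have bounded $\|\cdot\|_3$ norm. By Hölder's inequality, $\Delta_s$ may therefore be dropped from their Hilbert–Schmidt inner products at a cost $O(1)$.

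For an integer $k\ge n$, set

$$H_{s,k}=R_s^N-R_s^{k\wedge N},\qquad Z_{s,k}=e^{Q(H_{s,k})-\Phi(H_{s,k})}.$$

We take $n$ large enough that $\|H_{s,k}\|\le1/(2K)$, which (A.2) allows uniformly in $N$. The variables $Z_s$ and $Z_{s,k}$ are continuous in probability as functions of $s$, so we may choose jointly measurable versions.

*Step 2: a typical event.* Let $G=M_s-H_{s,k}=R_s^{k\wedge N}+\Delta_s$ and $u=g_L(s)(k\wedge N)$. By (3.2), both $\operatorname{tr}(GR_s^N)$ and $\|G\|_2^2$ equal $4u+O(1)$. By (2.1) and (3.2),

$$\Phi(M_s)=g_L(s)N+O(1),\qquad\Phi(H_{s,k})=g_L(s)N-u+O(1).$$

Thus $\log(Z_s/Z_{s,k})=Q(G)-u+O(1)$, with a deterministic error. Since $\|G\|\le C$, (A.4) applies for a small fixed $\lambda>0$ and gives

$$\mathbb P_s^N\big(Z_s>e^{\gamma k}Z_{s,k}\big)\le Ce^{\lambda((1+\lambda)u-\gamma k)}\le Ce^{-\delta k}.$$

Consequently, the event

$$\Omega_s=\{Z_s\le e^{\gamma k}Z_{s,k}\ \text{ for all integers }k\ge n\}$$

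satisfies $\mathbb P_s^N(\Omega_s^c)\le Ce^{-\delta n}$.

*Step 3: the truncated second moment.* Let $s\ne s'$ be points of $S$ in the same cell of level $n$. Choose $k\ge n$ such that $e^{-k-1}<|s-s'|\le e^{-k}$. By (3.2),

$$\operatorname{tr}(H_{s,k}M_{s'})=\operatorname{tr}(R_s^NR_{s'}^N)-\operatorname{tr}(R_s^{k\wedge N}R_{s'}^N)+O(1)=O(1).$$

Moreover $H_{s,k}+M_{s'}\le(1-\frac1{2K})\mathrm{Id}$. Hence (2.1) and (2.2) give

$$\log\mathbb E_{\mathbb W}[Z_{s,k}Z_{s'}]=\Phi(H_{s,k}+M_{s'})-\Phi(H_{s,k})-\Phi(M_{s'})=\tfrac12\operatorname{tr}(H_{s,k}M_{s'})+O(1)=O(1).$$

It follows that $\mathbb E_{\mathbb W}[Z_s\mathbf 1_{\Omega_s}Z_{s'}]\le Ce^{\gamma k}$.

Set $X_I=\int_IZ_s\mathbf 1_{\Omega_s}\,\mu(ds)$. The measure $\mu$ has no atoms, and (2.4) gives

$$\sum_I\mathbb E_{\mathbb W}X_I^2\le C\sum_{k\ge n}e^{\gamma k}\,(\mu\otimes\mu)\{|s-s'|\le e^{-k}\}\le Ce^{-(\alpha-\gamma)n}.$$

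By Step 2, the left side of (A.5) is at most $Ce^{-\delta n}+\sum_I\mathbb E_{\mathbb W}[X_I\mathbf 1_{F_I}]$. The Cauchy–Schwarz inequality now proves (A.5) for finite $N$.

*Step 4: removing the cutoff.* As $N\to\infty$, $\Sigma_s^N\to\Sigma_s$ in norm. By (A.3), the finite dimensional marginals of $\mathbb P_s^N$ then converge in total variation. Dominated convergence gives (A.5) for $N=\infty$ when each $F_I$ depends on finitely many coordinates.

There are finitely many cells, and every event can be approximated by such cylinder events for the finite measure $\mathbb W+\int\mathbb P_s^\infty\,\mu(ds)$. This proves the claim in general. ∎

**Proof of Theorem 3.6.** The map $c\mapsto1/c$ preserves Hausdorff dimension, so we work with slownesses.

*(i)* Suppose that each of countably many sets has an estimator that is almost surely correct on that set, and almost surely correct or equal to $?$ everywhere. Returning the first answer different from $?$ gives such an estimator for their union.

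We may thus assume that the closed convex hull $S$ of $E$ is a compact subset of $(0,\infty)$. Since $g$ is continuous and monotone, $\underline g=\inf_Eg$. Choose $\alpha,\eta>0$ with $\dim E<\alpha<\underline g-2\eta$.

The set $E$ has zero $\alpha$-dimensional Hausdorff measure. For each $m$, it can therefore be covered by cells meeting $S$, of level at least $m$, with $\sum|I|^\alpha\le2^{-m}$. Let $\mathcal F$ be the union of these covers, enumerated by increasing level. Then $\sum_{I\in\mathcal F}|I|^\alpha<\infty$, and each point of $E$ lies in infinitely many cells of $\mathcal F$.

Apply the tests of Proposition 3.4. If infinitely many cells of $\mathcal F$ are accepted and their points $s_I$ converge, return the limit. Otherwise return $?$.

Fix any $\theta$. By (b) with $k=k_n$, a cell of level $n$ with $|s-s_I|\ge e^{-k_n}$ is accepted with probability at most $Ce^{-\alpha n}=C|I|^\alpha$. By the Borel–Cantelli lemma, almost surely only finitely many such cells of $\mathcal F$ are accepted. As $e^{-k_n}\to0$, the output is $s$ or $?$.

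If $s\in E$, then (a) shows that $I_n(s)$ is almost surely accepted for all large $n$. Infinitely many of these cells belong to $\mathcal F$, so the output is $s$.

*(ii)* Let $E\subset[1/c_0,\infty)$ be the set of slownesses in question. It is Borel, since the covariance (3.1) is continuous in $\theta$ and hence $\theta\mapsto P_\theta$ is a measurable kernel.

Suppose that $\dim E>\alpha>\Gamma(c_0)$. Then some compact interval $S\subset[1/c_0,\infty)$ has $\dim(E\cap S)>\alpha$, and $\max_Sg\le\Gamma(c_0)$. Let $\mu$ be a probability measure on $E\cap S$ satisfying (2.4).

Apply Proposition 3.5 with $\beta=0$ to the list $\{I_n(1/\hat c)\}$, taken empty if $\hat c=\,?$. Letting $n\to\infty$ gives $\int P_\theta(\hat c=c)\,\mu(ds)=0$. This contradicts the positivity of the integrand on $E$. ∎

**Proof of Corollary 3.7.** The function $\Gamma$ is strictly increasing where it is positive. Hence Theorem 3.6(i) applies to

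$$[c_*,\infty)=\{c_*\}\cup\bigcup_{m\ge1}[c_*+1/m,\infty).$$

The second assertion follows from Theorem 3.6(ii) by letting $c_0$ increase to $c_*$.

Suppose finally that $\hat c_m\to c$ in probability for all $c$ in a set $E\subset(0,c_*)$ of positive measure. Draw $c$ uniformly from $E$. Then $\hat c_m\to c$ in probability under the joint law, hence almost surely along a subsequence. If the $\hat c_m$ also depend on independent noise, fix a typical value of that noise by Fubini's theorem. The limit along the subsequence is an estimator that is almost surely correct for almost every $c\in E$, contradicting the second assertion. ∎

**Proof of Theorem 3.8.** *(i)* For each rational $t\in[0,T]$, average the observations along a subsequence of $(t_l)$ converging to $t$. By continuity and the law of large numbers, this recovers $W(x_i,t)$. Up to null sets, the observations thus generate the same $\sigma$-field as $Y$ together with the errors. The errors are independent of $(\theta,Y)$. Martingale convergence, applied to a countable convergence-determining family of functions of $c$, proves (i).

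*(ii)* Take the estimator given by Theorem 3.6(i) for $[c_*,\infty)$. On the $Y$-measurable event $\{\hat c\ne\,?\}$ we have $c=\hat c(Y)$ almost surely, so $\Pi_Y=\delta_c$ there. This event contains $\{c\ge c_*\}$ up to a null set.

*(iii)* Local dimensions are unchanged by $c\mapsto1/c$, so let $\Pi$ be the posterior of $s$. Fix a compact interval $S\subset(0,\infty)$ with distinct rational endpoints and $\max_Sg<1$.

*Upper bound on the posterior mass.* Let $0<\beta<1-\max_Sg$. Write $3I$ for the union of a cell $I$ and its two neighbours. Let $\mathcal A_n$ be the list of cells of level $n$ with $\Pi(3I)\ge e^{-\beta n}$. It has at most $3e^{\beta n}$ elements.

Apply Proposition 3.5 with $\mu$ uniform on $S$ and $\alpha=1$. By the Borel–Cantelli lemma, for every $(a,\kappa)$ and almost every $s\in S$, almost surely $I_n(s)\notin\mathcal A_n$ for large $n$. The prior has a density, so under the joint law, almost surely on $\{s\in S\}$,

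$$\Pi([s-e^{-n},s+e^{-n}])\le e^{-\beta n}\qquad\text{for large }n. \tag{A.6}$$

*Lower bound on the posterior mass.* Let $\eta>0$, and let $\mathcal B_n$ be the list of cells of level $n$ accepted in Proposition 3.4. Fix $\theta$ with $s\in S$.

At most three cells have $|s-s_I|<e^{-n}$. To each other cell, assign the smallest integer $k\in[k_n,n]$ with $|s-s_I|\ge e^{-k}$. At most $Ce^{k_n+n-k}$ cells are assigned a given $k$. By (b),

$$\mathbb E_\theta\,\#\mathcal B_n\le3+Cn\,e^{k_n+(1-\underline g+\eta)n}.$$

Set $\beta'=1-\underline g+2\eta$. By Markov's inequality, (a) and the Borel–Cantelli lemma, almost surely $\#\mathcal B_n\le e^{\beta'n}$ and $I_n(s)\in\mathcal B_n$ for large $n$.

Under the joint law, conditioning on $Y$ gives

$$\mathbb P\Big(I_n(s)\in\mathcal B_n,\ \ \#\mathcal B_n\le e^{\beta'n},\ \ \Pi(I_n(s))\le e^{-(\beta'+\eta)n}\Big)\le e^{-\eta n}.$$

Applying the Borel–Cantelli lemma once more, almost surely on $\{s\in S\}$,

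$$\Pi([s-e^{-n},s+e^{-n}])\ge e^{-(1-\underline g+3\eta)n}\qquad\text{for large }n. \tag{A.7}$$

The bounds (A.6) and (A.7) hold simultaneously for all such $S$ and all rational $\beta$ and $\eta$. Shrink $S$ to the true slowness and use the continuity of $g$. This gives the limit $1-g(s)=1-\Gamma(c)$ along $r=e^{-n}$, and monotonicity in $r$ gives it as $r\to0$. ∎
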